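\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calI}{\mathcal{I}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\title{\bf A Short Proof of Convergence for Online Functional Principal Component Analysis with Dynamic Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Functional principal components can be learned from a data stream by Riemannian stochastic gradient descent, with the smoothing parameter tuned along the way. The convergence theorem of Nanshan, Zhang and Cao states that the gradient of the limiting objective vanishes almost surely along the iterates. We give a short proof that uses no martingale convergence theorem, stopping time or upcrossing argument. Its main step is that the cube of the gradient norm has summable increments. The proof also covers tuning paths selected in hindsight, as happens in beam search. We then show that the accompanying asymptotic normality theorem is false under its stated condition on the tuning rate, and we prove a corrected version with the sharp exponent.
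\end{abstract}

\noindent{\it Keywords:} Beam search; Iterate averaging; Riemannian manifold; Stochastic approximation

\section{Introduction}

Functional principal component analysis (FPCA) describes a random function through the leading eigenfunctions of its covariance. When the domain is multidimensional and subjects keep arriving, repeated estimation of that covariance is expensive. \citet{nzc} instead update the spline coefficients of the eigenfunctions by Riemannian stochastic gradient descent (RSGD) and adjust a roughness penalty during the run. Their basic guarantee, and the main subject of this article, is that the iterates become stationary almost surely although the objective is nonconvex and keeps changing. Their proofs, which they describe as based on standard RSGD theory, are in a separate supplement that we have not consulted.

In the standard theory, a descent estimate gives $\sum_k\alpha_k g_{k-1}^2<\infty$, where $\alpha_k$ is the step size and $g_k$ the norm of the population gradient. This yields only $\liminf g_k=0$, and there are two usual ways to obtain the full limit. The first carries out a second stochastic Taylor expansion, now for $g_k^2$, and applies the quasimartingale convergence theorem \citep{bottou,bonnabel}. The second controls the noise by martingale convergence and then excludes repeated excursions of $g_k$ \citep{bt}. It was simplified by \citet{orabona} and put in a general form by \citet{lm}; see \citet{wu} for a recent treatment on manifolds. Both ways require the current iterate to be independent of the next mini-batch. The differential equation method \citep{benaim} is an alternative, but it draws on the theory of chain-recurrent sets and on Sard's theorem.

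We make three contributions. First, we replace the passage from the lower limit to the limit by an inequality for cubes. One iteration changes $g_k^3$ by about $g_{k-1}^2$ times the length of the step, and the descent estimate shows that these amounts are summable. Hence $g_k^3$ converges, with no need for cancellation in the noise. The device is borrowed from control theory, where differentiating $|f|^3$ shows that a square-integrable function with bounded derivative tends to zero \citep[see][]{tao,fw}. A related lemma for sequences with increments $O(\alpha_k)$ appears in \citet{ais}. We do not know of an earlier use of the cube for gradient descent with unbounded noise.

Second, we cover paths chosen after the data have been seen. For this we subtract a moving average of the noise, a familiar step in stochastic approximation \citep{tsitsiklis,ky}. We average the entire noise field instead of its values along the path, so that the average does not depend on the tuning. The proof then needs only second moments and the fact that a nonnegative series with finite expectation converges.

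Third, the same construction gives an expansion of the averaged estimator. It contains a bias term that the hypotheses of Theorem~2 of \citet{nzc} do not remove. We give a counterexample within their model and determine the tuning exponent needed for their conclusion.

Sections~\ref{sec:model} and~\ref{sec:tuning} recall the model and the algorithm. Section~\ref{sec:conv} states the results, and Section~\ref{sec:conc} concludes. All proofs are in the supplementary materials below; the convergence theorem needs only Sections~\ref{sup:prelim} and~\ref{sup:conv}.

\section{Online FPCA}\label{sec:model}

Subjects are independent and identically distributed. Subject $i$ supplies a vector $y_i$ of noisy values of a centered random function at a uniformly bounded number of locations. Let $B_i$ be the matrix of $p$ bounded spline basis functions at these locations, and let $G$ be the Gram matrix of the basis. For $R$ components, the parameter is
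\[
\Psi=(\Theta,\eta,\zeta)\in\calM=\{\Theta\in\R^{p\times R}:\Theta^\top G\Theta=I_R\}\times\R^R\times\R .
\]
We regard $\calM$ as a Riemannian submanifold of a Euclidean space $\R^n$. The inner product on the first factor may be the Frobenius one or its $G$-weighted version. With $\lambda=e^\eta+\delta$ and $\sigma^2=e^\zeta+\delta$ for a fixed $\delta>0$, the loss is
\[
\ell_i(\Psi)=y_i^\top\Sigma_i^{-1}y_i+\log\det\Sigma_i,\qquad
\Sigma_i=B_i\Theta\,\mathrm{Diag}(\lambda)\,\Theta^\top B_i^\top+\sigma^2I .
\]
The stream is divided into fixed disjoint mini-batches $\calI_k$. For a smooth roughness penalty $h$, depending only on $\Theta$, and a smoothing parameter $\tau\ge0$, put
\[
f_k(\Psi;\tau)=\frac1{|\calI_k|}\sum_{i\in\calI_k}\ell_i(\Psi)+\tau h(\Psi),\qquad F(\Psi;\tau)=\E f_k(\Psi;\tau).
\]

\section{RSGD with Dynamic Tuning}\label{sec:tuning}

Let $\calR$ be a smooth retraction, so that $\calR_\Psi(v)=\Psi+v+O(\|v\|^2)$ locally uniformly. On $(\eta,\zeta)$ it acts by addition. Given deterministic steps $\alpha_k>0$ and a starting point $\Psi_0=\bar\Psi_0$ independent of the stream, the iterates and their averages are
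\begin{equation}\label{eq:rsgd}
\Psi_k=\calR_{\Psi_{k-1}}\big(-\alpha_k\nabla f_k(\Psi_{k-1};\tau_k)\big),\qquad
\bar\Psi_k=\calR_{\bar\Psi_{k-1}}\big(k^{-1}\calR^{-1}_{\bar\Psi_{k-1}}(\Psi_k)\big),
\end{equation}
where $\nabla$ is the Riemannian gradient.

We say that the tuning has \emph{no look-ahead} if $\tau_k$ is determined by the initial values and the first $k$ mini-batches. This is the setting of the standard theory. The beam search of \citet{nzc} runs several candidates and discards some after each block of data. Its surviving path satisfies \eqref{eq:rsgd}, but later data help decide which path survives. We therefore allow $(\tau_k)$ to depend on the whole stream in an arbitrary way.

\section{Convergence Analysis}\label{sec:conv}

The following are the first three assumptions of \citet{nzc}. We write $\Delta a_k=a_k-a_{k-1}$.

\begin{assumption}\label{as:compact}
Almost surely, all $\Psi_k$ lie in a compact subset of $\calM$, which may be random.
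\end{assumption}
\begin{assumption}\label{as:two}
$\sup_{i,k}\E\|\nabla\ell_i(\Psi_k)\|^2<\infty$.
\end{assumption}
\begin{assumption}\label{as:four}
$\sup_{i,k}\E\|\nabla\ell_i(\Psi_k)\|^4<\infty$.
\end{assumption}

\begin{theorem}[\citealp{nzc}, Theorem 1]\label{thm:conv}
Let Assumptions~\ref{as:compact} and~\ref{as:two} hold, let $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$, and let $\sum|\Delta\tau_k|<\infty$ almost surely. Then, almost surely, $\tau_k$ has a limit $\tau_\star\ge0$ and
\[
\|\nabla F(\Psi_k;\tau_\star)\|^2\to0 .
\]
\end{theorem}

Section~\ref{sup:adapted} proves the theorem without look-ahead, which is the case to compare with the standard proofs. Section~\ref{sup:general} proves it for every path and can be read independently of Section~\ref{sup:adapted}.

We turn to the averages. Suppose that $\Psi_k\to\Psi_\star$. Let $\calH$ be the Riemannian Hessian of $F(\cdot;\tau_\star)$ at $\Psi_\star$, and let $\calS$ be the covariance of $\nabla f_1(\Psi;\tau)$, evaluated at $(\Psi,\tau)=(\Psi_\star,\tau_\star)$. Put $U_k=\calR_{\Psi_\star}^{-1}(\bar\Psi_k)$ and $\bar\tau_k=k^{-1}\sum_{j=1}^k\tau_j$. For $\alpha_k\asymp k^{-\alpha}$ with $1/2<\alpha<1$, Theorem~2 of \citet{nzc} asserts that
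\begin{equation}\label{eq:clt}
\sqrt k\,U_k\xrightarrow{d}\calN(0,\calH^{-1}\calS\calH^{-1})
\end{equation}
under Assumptions~\ref{as:compact} and~\ref{as:four}, distinctness of the top $R+1$ covariance eigenvalues, and $|\Delta\tau_k|=O(k^{-\beta})$ for some $\beta>(3-\alpha)/2$. This allows $\beta=3/2$, which is too slow.

\begin{theorem}\label{thm:clt}
Let Assumptions~\ref{as:compact} and~\ref{as:four} hold, let the mini-batches have equal size, and let $\alpha_k\asymp k^{-\alpha}$ be nonincreasing, with $1/2<\alpha<1$. Suppose that, almost surely, $|\Delta\tau_k|=O(k^{-\beta})$ with $\beta\ge1+\alpha/2$, both $\Psi_k$ and $\bar\Psi_k$ converge to $\Psi_\star$, and $\calH$ is invertible. Then
\begin{equation}\label{eq:expansion}
\sqrt k\,U_k=-\calH^{-1}\Big\{\frac1{\sqrt k}\sum_{j=1}^k\nabla f_j(\Psi_\star;\tau_\star)+\sqrt k(\bar\tau_k-\tau_\star)\nabla h(\Psi_\star)\Big\}+o_P(1).
\end{equation}
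If $\beta>3/2$, then \eqref{eq:clt} holds. When $(\Psi_\star,\tau_\star)$ is random, the limit is the corresponding mixture of normal laws in $\R^n$.
\end{theorem}

\begin{proposition}\label{prop:counter}
For each $\alpha\in(1/2,1)$ there is an FPCA model with a positive eigengap that satisfies the hypotheses of Theorem~\ref{thm:clt} with $\beta=3/2$, and in which $\sqrt k\,U_k$ has a normal limit with nonzero mean.
\end{proposition}

The proofs are in Sections~\ref{sup:clt} and~\ref{sup:counter}. For fixed $\tau$, limits of the form \eqref{eq:clt} are due to \citet{pj} and, on manifolds, to \citet{tfbj}. Our use of summation by parts follows \citet{bm}.

\medskip
\noindent{\bf Remark:} Theorem~\ref{thm:clt} is not the original normality statement, which Proposition~\ref{prop:counter} refutes. That statement already presupposes a limit $\Psi_\star$, an invertible $\calH$ and a covariance $\calS$ common to all mini-batches. Besides the faster tuning rate, we have added that the steps are monotone and that the averages converge. The latter concerns $\calR^{-1}$, which in general is defined only locally. We use neither the eigengap nor positivity of $\calH$.

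\section{Conclusion}\label{sec:conc}

Almost sure stationarity of online FPCA follows from one descent estimate and an inequality for cubes, however the tuning path is selected. Inference asks more of the tuning. With increments $O(k^{-\beta})$, stationarity holds for $\beta>1$, whereas a centered normal limit is guaranteed only for $\beta>3/2$. The exploration windows of the beam search should shrink at the latter rate when confidence intervals are wanted.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIALS}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}

\section{Preliminaries}\label{sup:prelim}

Bounds written with $O(\cdot)$ hold almost surely for large $k$, with constants that may depend on the sample path. The letters $c$ and $C$ denote positive deterministic constants.

Put $L_k=1+|\calI_k|^{-1}\sum_{i\in\calI_k}\|y_i\|^2$. Since $\Sigma_i\succeq\delta I$, each derivative of $f_k$ is bounded by $CL_k$ on any fixed compact set. To bound the moments of $L_k$, note that $\partial_\zeta\ell_i=e^\zeta(\mathrm{tr}\,\Sigma_i^{-1}-\|\Sigma_i^{-1}y_i\|^2)$. Hence
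\[
\rho(\eta,\zeta)\|y_i\|^2\le1+\|\nabla\ell_i(\Psi)\|
\]
for a positive continuous function $\rho$. Take $\Psi=\Psi_1$ and $i\notin\calI_1$. The pair $(\eta_1,\zeta_1)$ does not involve $\tau_1$, so it is independent of $y_i$. Thus Assumption~\ref{as:two} gives $\sup_k\E L_k^2<\infty$, and Assumption~\ref{as:four} gives $\sup_k\E L_k^4<\infty$. In particular, $F$ is smooth, $\E\nabla f_k=\nabla F$, and
\begin{equation}\label{eq:squares}
\sum\alpha_k^2L_k^2<\infty\quad\text{almost surely,}
\end{equation}
because this series has finite expectation.

\begin{lemma}\label{lem:cube}
Let $b_k,s_k\ge0$ satisfy $b_k\le b_{k-1}+s_k$, and let $\sum\alpha_k=\infty$. If $\sum(\alpha_k+s_k)b_{k-1}^2<\infty$ and $\sum s_k^3<\infty$, then $b_k\to0$.
\end{lemma}

\begin{proof}
We have $\Delta(b_k^3)\le6(b_{k-1}^2s_k+s_k^3)$. A nonnegative sequence whose upward moves are summable converges, so $b_k$ has a limit. It is zero because $\sum\alpha_kb_{k-1}^2<\infty=\sum\alpha_k$.
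\end{proof}

\section{Proof of Theorem~\ref{thm:conv}}\label{sup:conv}

Finite variation gives $\tau_k\to\tau_\star\ge0$. By Assumption~\ref{as:compact} and a countable exhaustion, it suffices to fix a compact $K\subset\calM$ and $T<\infty$, and to prove the claim on the event $\Omega_0$ that $x_k=(\Psi_k,\tau_k)\in K\times[0,T]$ for all $k$.

\subsection{Tuning without Look-Ahead}\label{sup:adapted}

Let $g_k=\|\nabla F(x_k)\|$. On $\Omega_0$ the $k$th step has length $O(\alpha_kL_k)$, which tends to zero. Taylor's formula gives
\begin{align}
\alpha_k\langle\nabla F,\nabla f_k\rangle(x_{k-1})&=F(x_{k-1})-F(x_k)+O(\alpha_k^2L_k^2+|\Delta\tau_k|),\label{eq:descent}\\
g_k&\le g_{k-1}+O(\alpha_kL_k+|\Delta\tau_k|).\label{eq:lip}
\end{align}
Let $\mu=\E L_k$, which does not depend on $k$, and put
\[
D_k=\alpha_k\big\{\mu^{-1}L_kg_{k-1}^2-\langle\nabla F,\nabla f_k\rangle(x_{k-1})\big\}\,\mathbf 1\{x_{k-1}\in K\times[0,T]\}.
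\]
Each $D_k$ has mean zero given the past, and $|D_k|\le C\alpha_kL_k$. The $D_k$ are therefore orthogonal, and their partial sums are bounded in $L^2$. By Fatou's lemma, these sums almost surely have a bounded subsequence. Summing \eqref{eq:descent} and using \eqref{eq:squares}, we get on $\Omega_0$
\[
\mu^{-1}\sum_{j\le k}\alpha_jL_jg_{j-1}^2=\sum_{j\le k}D_j+O(1).
\]
The left side is nondecreasing, so $\sum\alpha_kL_kg_{k-1}^2<\infty$. As $g_k$ is bounded and $L_k\ge1$, Lemma~\ref{lem:cube} applies to \eqref{eq:lip} and gives $g_k\to0$. Finally, $\nabla F(\Psi_k;\tau_\star)-\nabla F(x_k)=(\tau_\star-\tau_k)\nabla h(\Psi_k)\to0$. \qed

\subsection{Arbitrary Tuning Paths}\label{sup:general}

We first pass to $\R^n$. Let $\pi$ be the nearest-point projection onto $\calM$, which is smooth near $\calM$. Let $\chi$ be a smooth cutoff, compactly supported in that neighborhood and equal to one near $K$. Extend each function $\varphi$ on $\calM$ to $\chi\cdot(\varphi\circ\pi)$, keeping its name. The Euclidean and Riemannian gradients then agree on $K$. The noise fields $\xi_k=\nabla f_k-\nabla F$ are independent, centered and free of $\tau$, and on $\Omega_0$
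\begin{equation}\label{eq:euclid}
\Delta\Psi_k=-\alpha_k\{\nabla F(\Psi_{k-1};\tau_k)+\xi_k(\Psi_{k-1})\}+O(\alpha_k^2L_k^2).
\end{equation}
For smooth fields $u$ vanishing outside the support of $\chi$, integration in each coordinate gives
\begin{equation}\label{eq:sup}
\sup\|u\|\le C\|\partial_1\cdots\partial_nu\|_{L^2}.
\end{equation}
So the Hilbert norm $\|u\|_*=(\sum_{|\nu|\le n+1}\|\partial^\nu u\|_{L^2}^2)^{1/2}$ controls both $\sup\|u\|$ and the Lipschitz constant of $u$. Also $\|\xi_k\|_*\le CL_k$.

\medskip\noindent\textbf{Step 1: Average the noise.} Define
\[
w_0=0,\qquad w_k=(1-\alpha_k)w_{k-1}+\alpha_k\xi_k,\qquad e_k=L_k\|w_{k-1}\|_* .
\]
These quantities do not involve the iterates. Once $\alpha_k\le1$, independence gives
\begin{equation}\label{eq:w}
\E\|w_k\|_*^2\le(1-\alpha_k)\E\|w_{k-1}\|_*^2+C\alpha_k^2,\qquad \E e_k^2\le C\,\E\|w_{k-1}\|_*^2 .
\end{equation}
Summing the first inequality and using the second shows that $\sum\alpha_ke_k^2$ has finite expectation, so it is almost surely finite. Since $\|w_k\|_*\le\|w_{k-1}\|_*+C\alpha_kL_k$, Lemma~\ref{lem:cube} gives $\|w_k\|_*\to0$.

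\medskip\noindent\textbf{Step 2: Cancel the noise.} Put $Z_k=\Psi_k+w_k(\Psi_k)$. As $\Delta\Psi_k=O(\alpha_kL_k)$,
\begin{align*}
w_k(\Psi_k)-w_{k-1}(\Psi_{k-1})
&=\alpha_k(\xi_k-w_{k-1})(\Psi_k)+w_{k-1}(\Psi_k)-w_{k-1}(\Psi_{k-1})\\
&=\alpha_k\xi_k(\Psi_{k-1})+O(\alpha_ke_k+\alpha_k^2L_k^2).
\end{align*}
Add this to \eqref{eq:euclid} and use $Z_{k-1}-\Psi_{k-1}=O(e_k)$ to obtain
\begin{equation}\label{eq:Z}
\Delta Z_k=-\alpha_k\nabla F(Z_{k-1};\tau_k)+O(\alpha_ke_k+\alpha_k^2L_k^2).
\end{equation}

\noindent\textbf{Step 3: Descend.} Let $b_k=\|\nabla F(Z_k;\tau_{k+1})\|$. On $\R^n\times[0,T]$, the function $F$ and each of its derivatives are bounded. Hence \eqref{eq:Z} gives $\sum\|\Delta Z_k\|^2<\infty$ and, by Taylor's formula and Young's inequality,
\[
F(Z_k;\tau_{k+1})-F(Z_{k-1};\tau_k)\le-\tfrac12\alpha_kb_{k-1}^2+O(\alpha_ke_k^2+\alpha_k^2L_k^2+|\Delta\tau_{k+1}|).
\]
Summing gives $\sum\alpha_kb_{k-1}^2<\infty$. By \eqref{eq:Z} and the Cauchy--Schwarz inequality, $\sum b_{k-1}\|\Delta Z_k\|<\infty$ as well. Lemma~\ref{lem:cube}, with $s_k=C(\|\Delta Z_k\|+|\Delta\tau_{k+1}|)$, yields $b_k\to0$. Therefore
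\[
\|\nabla F(\Psi_k;\tau_\star)\|\le b_k+C(\|w_k\|_*+|\tau_{k+1}-\tau_\star|)\to0 ,
\]
which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:clt}}\label{sup:clt}

We keep the notation of Section~\ref{sup:general}. Theorem~\ref{thm:conv} gives $\nabla F(\Psi_\star;\tau_\star)=0$, and the condition on $\beta$ gives $\tau_k-\tau_\star=O(\sqrt{\alpha_k})$. Add $\chi(x)\|x-\pi(x)\|^2/2$ to the extensions of $f_k$ and $F$. This changes neither $\xi_k$ nor the gradients on $K$, so \eqref{eq:euclid} and \eqref{eq:Z} still hold. The Euclidean Hessian $H$ of $F(\cdot;\tau_\star)$ at $\Psi_\star$ is now $\calH$ on the tangent space and the identity on the normal space.

By enlarging $K$ and $T$ and using Egorov's theorem, choose an event $A\subset\Omega_0$ of probability arbitrarily close to one with the following properties. On $A$, the sequences $\Psi_k$, $\bar\Psi_k$ and $Z_k$ converge uniformly, and $\|H^{-1}\|$ and the constants and starting indices of our $O(\cdot)$ bounds are bounded. It suffices to prove \eqref{eq:expansion} on $A$. Write $O_q(a_k)$ for a term whose $L^q(A)$ norm is at most $Ca_k$ for large $k$.

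We use a form of the lemma of \citet{chung}. If $a_k\ge0$, $\gamma_k\le1$ and $\liminf k\gamma_k>r>0$, then
\begin{equation}\label{eq:chung}
a_k\le(1-\gamma_k)a_{k-1}+C\gamma_kk^{-r}\ \text{ for large }k\quad\Longrightarrow\quad a_k=O(k^{-r}).
\end{equation}
Indeed, eventually $(k-1)^{-r}\le(1+\theta\gamma_k)k^{-r}$ for some $\theta<1$, so the bound $a_k\le Bk^{-r}$ propagates whenever $B\ge C/(1-\theta)$. By \eqref{eq:w}, both $\|w_k\|_*$ and $e_k$ are therefore $O_2(\sqrt{\alpha_k})$.

\medskip\noindent\textbf{Step 1: The rate.} Put $d_k=Z_k-\Psi_\star$. By \eqref{eq:Z},
\[
d_k=(I-\alpha_kH)d_{k-1}+O(\alpha_k\|d_{k-1}\|^2)+O_2(\alpha_k^{3/2}).
\]
Let $a_k^\pm$ be the $L^2(A)$ norms of the components of $d_k$ in the positive and negative eigenspaces of $H$. Choose $c$ so that all eigenvalues have modulus at least $4c$ on $A$. Since $d_k\to0$ uniformly, for large $k$
\begin{align*}
\Delta a_k^+&\le\alpha_k(-3ca_{k-1}^++ca_{k-1}^-+C\sqrt{\alpha_k}),\\
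\Delta a_k^-&\ge\alpha_k(3ca_{k-1}^--ca_{k-1}^+-C\sqrt{\alpha_k}).
\end{align*}
If $c(a_{k-1}^--a_{k-1}^+)>C\sqrt{\alpha_k}$ for one such $k$, subtraction shows that the positive difference $a^--a^+$ increases from then on. This contradicts $d_k\to0$. Hence $ca_{k-1}^-\le ca_{k-1}^++C\sqrt{\alpha_k}$. Substituting in the first inequality and applying \eqref{eq:chung} gives $d_k=O_2(\sqrt{\alpha_k})$. Consequently
\[
p_k:=\Psi_k-\Psi_\star=O_2(\sqrt{\alpha_k}),\qquad\Delta Z_k=O_2(\alpha_k^{3/2}).
\]

\noindent\textbf{Step 2: Summation by parts.} Write $u_j\approx u_j'$ if $\sum_{j\le k}(u_j-u_j')=o_P(\sqrt k)$ on $A$. Since $\alpha>1/2$, we have $O_1(\alpha_j)\approx0$. Also
\begin{equation}\label{eq:abel}
v_j=O_1(\sqrt{\alpha_j})\quad\Longrightarrow\quad\Delta v_j/\alpha_j\approx0 .
\end{equation}
Indeed, up to finitely many initial terms, $\sum_{j\le k}\Delta v_j/\alpha_j$ equals $v_k/\alpha_k-\sum_{j\le k}v_{j-1}\Delta(\alpha_j^{-1})$. This is $O_1(\alpha_k^{-1/2})$, because $0\le\sqrt{\alpha_{j-1}}\,\Delta(\alpha_j^{-1})\le C\Delta(\alpha_j^{-1/2})$. Divide \eqref{eq:euclid} by the step size, expand $\nabla F$, and apply \eqref{eq:abel} to $p_j$. The result is
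\begin{equation}\label{eq:linear}
Hp_{j-1}\approx-\xi_j(\Psi_{j-1})-(\tau_j-\tau_\star)\nabla h(\Psi_\star).
\end{equation}

\noindent\textbf{Step 3: The noise at the limit.} We show that $\xi_j(\Psi_\star)\approx\xi_j(Z_{j-1})\approx\xi_j(\Psi_{j-1})$. The sequence $v_j=w_j(Z_j)-w_j(\Psi_\star)$ is $O_1(\alpha_j)$, and
\[
\Delta v_j=\alpha_j\{\xi_j(Z_{j-1})-\xi_j(\Psi_\star)-v_{j-1}\}+O(\|w_j\|_*\|\Delta Z_j\|).
\]
The last term is $O_1(\alpha_j^2)$, so \eqref{eq:abel} gives the first relation. For the second, let $q_j=(\partial\xi_j)w_{j-1}$, where $\partial\xi_j$ is the Jacobian. Taylor's formula gives
\[
\xi_j(Z_{j-1})-\xi_j(\Psi_{j-1})=q_j(\Psi_\star)+O\big(e_j(\|w_{j-1}\|_*+\|p_{j-1}\|)\big)=q_j(\Psi_\star)+O_1(\alpha_j).
\]
The field $\partial_1\cdots\partial_nq_j$ has mean zero given the earlier mini-batches, and its $L^2$ norm is at most $Ce_j$ by the Leibniz rule. Orthogonality and \eqref{eq:sup} give
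\[
\E\sup\Big\|\sum_{j\le k}q_j\Big\|^2\le C\sum_{j\le k}\alpha_j=o(k).
\]
Thus $q_j(\Psi_\star)\approx0$.

\medskip\noindent\textbf{Step 4: The Riemannian average.} Put $\bar p_k=\bar\Psi_k-\Psi_\star$. Expanding $\calR$ and its local inverse in \eqref{eq:rsgd} gives
\begin{equation}\label{eq:avg}
k\bar p_k=(k-1)\bar p_{k-1}+p_k+O(\|p_k\|^2+\|\bar p_{k-1}\|^2).
\end{equation}
So eventually $\|\bar p_k\|\le(1-\frac1{2k})\|\bar p_{k-1}\|+\frac2k\|p_k\|$. As $\alpha/2<1/2$, \eqref{eq:chung} gives $\bar p_k=O_2(\sqrt{\alpha_k})$. Summing \eqref{eq:avg} and using $U_k=\bar p_k+O(\|\bar p_k\|^2)$, we get $kU_k=\sum_{j\le k}p_{j-1}+o_P(\sqrt k)$. Now \eqref{eq:expansion} follows from \eqref{eq:linear} and Step~3, since $\xi_j(\Psi_\star)=\nabla f_j(\Psi_\star;\tau_\star)$.

If $\beta>3/2$, then $\sqrt k(\bar\tau_k-\tau_\star)\to0$. For nonrandom $(\Psi_\star,\tau_\star)$, the ordinary central limit theorem gives \eqref{eq:clt}. In general, the $\xi_j$ are independent, identically distributed, centered and square-integrable in the separable Hilbert space defined by $\|\cdot\|_*$. Hence $k^{-1/2}\sum_{j\le k}\xi_j$ converges in law to a Gaussian field with the same covariance \citep[Chapter~10]{lt}. Deleting finitely many terms does not affect this limit. The normalized sum is thus asymptotically independent of any finite set of mini-batches and, by approximation, of any fixed random variable; this is the mixing argument of \citet{renyi}. Evaluation of a field at a point is jointly continuous by \eqref{eq:sup}, so evaluating at $\Psi_\star$ gives the stated mixture. \qed

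\section{Proof of Proposition~\ref{prop:counter}}\label{sup:counter}

On $[0,1]$ take $R=1$ and the orthonormal linear basis $(1,\sqrt3(2t-1))$. Then $\Theta=(\cos\omega,\sin\omega)^\top$, and the integrated squared derivative of the component is $h=12\sin^2\omega$. We use the isometric coordinates $(\omega,\eta,\zeta)$, retraction by normalization, and mini-batches of size one. Observe every subject at $t=(1\pm3^{-1/2})/2$, so that $B_i=B$ with $B^\top B=2I$. Let
\[
y_i=\pm\gamma B\big(\cos\tfrac\pi6,\sin\tfrac\pi6\big)^\top+s(\pm1,\pm1)^\top,\qquad\gamma^2>2\delta,
\]
with independent fair signs, where the second term is measurement error. The covariance eigenvalues are $\gamma^2,0,0,\dots$, so the eigengap is positive.

For $s=0$ the loss is nonrandom. With $a_1=2\lambda+\sigma^2$ and $a_2=\sigma^2$, it equals
\[
\frac{2\gamma^2\cos^2(\omega-\pi/6)}{a_1}+\frac{2\gamma^2\sin^2(\omega-\pi/6)}{a_2}+\log(a_1a_2).
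\]
For $\omega$ near zero, its minimum over $(a_1,a_2)$ is nondegenerate, with $\lambda$ and $\sigma^2$ near $\gamma^2/2>\delta$. After this minimization, the penalized objective is $\log\sin^2(2\omega-\pi/3)+12\tau\sin^2\omega$ plus a constant. Divide by $\tau$ and apply the implicit function theorem. For a large fixed $\tau=\tau_\star$, there is a nondegenerate minimum at a small $\omega$. This $\omega$ is nonzero, because the first term has nonzero derivative at zero. The full objective thus has a local minimizer $\Psi^\circ$, and on a small closed ball $V$ about $\Psi^\circ$ its Hessian is positive definite and $\nabla h\ne0$.

Now take $s>0$ and $\kappa>0$ small. By continuity, for every possible observation and every $\tau\in[\tau_\star,\tau_\star+\kappa]$, the Hessian of $f_k(\cdot;\tau)$ is positive definite on $V$, and $\langle\nabla f_k(\Psi;\tau),\Psi-\Psi^\circ\rangle\ge c$ at points of $V$ outside the concentric ball of half the radius. Set
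\[
\Psi_0=\Psi^\circ,\qquad\tau_k=\tau_\star+\kappa k^{-1/2},\qquad\alpha_k=ak^{-\alpha}.
\]
For small $a>0$, a step from the inner ball is too short to leave $V$, and a step from elsewhere in $V$ reduces the distance to $\Psi^\circ$. The iterates therefore stay in $V$, and Assumptions~\ref{as:compact}--\ref{as:four} hold. Both $\Delta\tau_k$ and $\Delta\log\tau_k$ are $O(k^{-3/2})$, so this path also obeys the exploration rule of \citet{nzc} with a single candidate.

By Theorem~\ref{thm:conv} and strict convexity, $\Psi_k$ converges to the unique stationary point $\Psi_\star$ of $F(\cdot;\tau_\star)$ in $V$. The averaged angle satisfies
\[
\Delta\bar\omega_k=\arctan\{k^{-1}\tan(\omega_k-\bar\omega_{k-1})\}.
\]
So each coordinate of the average moves toward that of $\Psi_k$ by a fraction between $1/k$ and $1$ of their difference, and hence $\bar\Psi_k\to\Psi_\star$. Theorem~\ref{thm:clt} applies. Since $\sqrt k(\bar\tau_k-\tau_\star)\to2\kappa$, it gives
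\[
\sqrt k\,U_k\xrightarrow{d}\calN\big(-2\kappa\calH^{-1}\nabla h(\Psi_\star),\ \calH^{-1}\calS\calH^{-1}\big),
\]
whose mean is nonzero. \qed

\end{document}
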